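# The upper estimate for the Clarke subdifferential of a min-max function proved via Fermat's rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note contains a short proof of the upper estimate, due to Dorsch, Jongen and Shikhman and extended by Boţ, for the Clarke subdifferential of the infimal value function of a maximum of finitely many continuously differentiable functions. We work under the compactness assumption used by Boţ, Condition C\*. The multipliers in the estimate are limits of explicit weights, obtained by minimizing a smooth function over a compact cylinder. No subdifferential calculus, variational principle or theorem of the alternative is needed.

**Key Words.** infimal value function, Clarke subdifferential, exponential smoothing

**AMS subject classification.** 49J52, 90C31, 90C47

## 1 Motivation and preliminaries

Throughout the note, $g_0,\dots,g_s:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are continuously differentiable, and

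$$\sigma(x,y):=\max_{0\le k\le s}g_k(x,y),\qquad \varphi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y).$$

Such *infimal value functions* $\varphi$ occur in generalized semi-infinite optimization (see [5]). The sets of minimizers and of active indices are

$$M(x):=\{y:\sigma(x,y)=\varphi(x)\},\qquad K(x,y):=\{k:g_k(x,y)=\sigma(x,y)\}.$$

We write $D=(D_x,D_y)$ for the gradient and $\Delta:=\{\mu\in\mathbb R^{s+1}_+:\sum_k\mu_k=1\}$ for the unit simplex. Put

$$V(x,y):=\Big\{\sum_k\mu_kD_xg_k(x,y)\ \Big|\ \mu\in\Delta,\ \ \mu_k=0\ \ \forall k\notin K(x,y),\ \ \sum_k\mu_kD_yg_k(x,y)=0\Big\}$$

and $V(x):=\bigcup_{y\in M(x)}V(x,y)$. The following assumption comes from [5].

**Condition C\*.**

- (C1) *For every $x\in\mathbb R^n$, each sequence $(y_i)$ with $\sigma(x,y_i)\to\varphi(x)$ has a convergent subsequence.*
- (C2) *Every point of $\mathbb R^n$ has a neighborhood $U$ for which $\bigcup_{x\in U}M(x)$ is bounded.*

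For a function $f$ that is Lipschitz near $\bar x$, the *Clarke generalized derivative* and the *Clarke subdifferential* are

$$f^\circ(\bar x;d):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(x+td)-f(x)}{t},\qquad \partial^Cf(\bar x):=\{v:v^Td\le f^\circ(\bar x;d)\ \ \forall d\in\mathbb R^n\}.$$

For such functions this agrees with the definition by normals to the epigraph [4, Section 2.4]. Our subject is the estimate

$$\partial^C\varphi(\bar x)\subseteq\operatorname{conv}V(\bar x).\tag{1}$$

It is of the type established by Gauvin and Dubeau [6] for parametric nonlinear programs. Dorsch, Jongen and Shikhman [5] proved (1) under a hypothesis stronger than Condition C\*, and Boţ [1, Theorem 4] showed that Condition C\* suffices. His proof combines four results: a localization lemma from [5], estimates for the limiting and singular subdifferentials of marginal functions [8, Theorem 1.108], the representation of $\partial^C$ through these two subdifferentials [8, Theorem 3.57], and Clarke's maximum rule [4, Proposition 2.3.12].

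The argument closest to ours is that of Bouza, Quintana and Tammer [3, Lemma 3.6 and Remark 3.7]. They work more generally, with Lipschitz functions on Banach spaces, and recover (1) up to closure when $\varphi$ is known to be locally Lipschitz. They first show that

$$\varphi^\circ(\bar x;d)\le\sup_{y\in M(\bar x)}\inf_e\sigma^\circ((\bar x,y);(d,e)).$$

They then evaluate the infimum by a duality formula, proved with Ekeland's principle and convex subdifferential calculus, and conclude by separation and the maximum rule.

We also bound $\varphi^\circ(\bar x;d)$ and end with a separation. However, we construct the required element of $V(\bar x)$ directly, so the auxiliary problem in $e$, the duality formula and the maximum rule all drop out. Beyond elementary calculus and compactness, we use only two facts in $\mathbb R^n$: the convex hull of a compact set is compact, and a point outside a nonempty closed convex set can be strictly separated from it.

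The construction uses the classical exponential smoothing of a maximum. For $\varepsilon>0$ define on $\mathbb R^n\times\mathbb R^m$

$$\sigma_\varepsilon:=\varepsilon\ln\sum_k e^{g_k/\varepsilon},\qquad \mu_k^\varepsilon:=\frac{e^{g_k/\varepsilon}}{\sum_j e^{g_j/\varepsilon}}=e^{(g_k-\sigma_\varepsilon)/\varepsilon}.$$

A sum of $s+1$ positive terms lies between its largest term and $s+1$ times that term, so

$$\sigma\le\sigma_\varepsilon\le\sigma+\varepsilon\ln(s+1).\tag{2}$$

The map $\mu^\varepsilon$ takes its values in $\Delta$, and the chain rule gives

$$D\sigma_\varepsilon=\sum_k\mu_k^\varepsilon\,Dg_k.\tag{3}$$

The ingredients we combine are known. The same weights produce the multipliers in Hiriart-Urruty's proof of Gordan's theorem (see [2, Section 2.2]). Obtaining multipliers as limits from smooth problems on a ball is the method of McShane [7]. Subtracting a linear function along a segment is the usual device for proving mean value theorems.

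## 2 The main result

The following statement is [1, Theorem 4], together with the Lipschitz property noted in [1, Remark 1].

**Theorem 1** *Suppose that Condition C\* holds. Then, for every $\bar x\in\mathbb R^n$, the function $\varphi$ is finite and Lipschitz near $\bar x$, and*

$$\partial^C\varphi(\bar x)\subseteq\operatorname{conv}V(\bar x).$$

**Proof.** *Step 1: Lipschitz continuity.* By (C1) and the continuity of $\sigma$, every minimizing sequence for $\sigma(x,\cdot)$ has a cluster point in $M(x)$. In particular, $\varphi$ is finite. By (C2) there are closed balls $U\subseteq\mathbb R^n$, centered at $\bar x$, and $W\subseteq\mathbb R^m$ such that

$$\emptyset\ne M(x)\subseteq\operatorname{int}W\qquad\forall x\in U.$$

Let $L$ bound all $\|D_xg_k\|$ on $U\times W$. For $x,x'\in U$ and $y\in M(x)$ we have

$$\varphi(x')-\varphi(x)\le\sigma(x',y)-\sigma(x,y)\le L\|x'-x\|,$$

so $\varphi$ is Lipschitz on $U$.

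*Step 2: for every $d\in\mathbb R^n$ and every real $\alpha<\varphi^\circ(\bar x;d)$ there is $w\in V(\bar x)$ with $w^Td\ge\alpha$.* By the definition of $\varphi^\circ$, we can choose $x_i\to\bar x$ in $U$ and $t_i\downarrow0$, and afterwards $\varepsilon_i\downarrow0$, such that

$$\varphi(x_i)+\varepsilon_i\ln(s+1)<\varphi(x_i+t_id)-\alpha t_i.\tag{4}$$

Let $(\tau_i,y_i)$ minimize the continuously differentiable function

$$(\tau,y)\mapsto\sigma_{\varepsilon_i}(x_i+\tau d,y)-\alpha\tau\qquad\text{over }[0,t_i]\times W,$$

and put $z_i:=(x_i+\tau_id,y_i)$. After passing to a subsequence, $z_i\to\bar z=(\bar x,\bar y)$ and $\mu^{\varepsilon_i}(z_i)\to\bar\mu\in\Delta$. Comparing the minimizer with a point $(0,y)$, where $y\in M(x_i)$, and using (2), we get

$$\sigma(z_i)-\alpha\tau_i\le\varphi(x_i)+\varepsilon_i\ln(s+1).\tag{5}$$

Since $\sigma(z_i)\ge\varphi(x_i+\tau_id)$, inequalities (4) and (5) force $\tau_i<t_i$. Letting $i\to\infty$ in (5) gives $\sigma(\bar z)\le\varphi(\bar x)$, so $\bar y\in M(\bar x)\subseteq\operatorname{int}W$.

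Thus, for large $i$, we can increase $\tau_i$ slightly and move $y_i$ slightly in any direction without leaving the cylinder. Fermat's rule yields

$$D_y\sigma_{\varepsilon_i}(z_i)=0,\qquad D_x\sigma_{\varepsilon_i}(z_i)^Td\ge\alpha.$$

By (3), these relations become in the limit

$$\sum_k\bar\mu_kD_yg_k(\bar z)=0,\qquad w^Td\ge\alpha,\quad\text{where } w:=\sum_k\bar\mu_kD_xg_k(\bar z).$$

If $k\notin K(\bar z)$, then $g_k(z_i)-\sigma_{\varepsilon_i}(z_i)\to g_k(\bar z)-\sigma(\bar z)<0$, so $\bar\mu_k=0$ by the formula for $\mu_k^\varepsilon$. Hence $w\in V(\bar x,\bar y)\subseteq V(\bar x)$.

*Step 3: separation.* The pairs $(y,\mu)\in W\times\Delta$ satisfying

$$\sum_k\mu_kg_k(\bar x,y)=\sigma(\bar x,y)=\varphi(\bar x),\qquad \sum_k\mu_kD_yg_k(\bar x,y)=0$$

form a compact set. The first equality says precisely that $\mu_k=0$ for $k\notin K(\bar x,y)$. So $V(\bar x)$ is the image of this set under the continuous map $(y,\mu)\mapsto\sum_k\mu_kD_xg_k(\bar x,y)$. Therefore $\operatorname{conv}V(\bar x)$ is compact, and it is nonempty by Step 2. For $v\in\partial^C\varphi(\bar x)$, Step 2 also gives

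$$v^Td\le\varphi^\circ(\bar x;d)\le\max_{w\in V(\bar x)}w^Td\qquad\forall d\in\mathbb R^n.$$

Thus $v$ cannot be strictly separated from $\operatorname{conv}V(\bar x)$, and so belongs to it. ∎

**Remark 1** The inclusion can be strict. Take $n=m=s=1$, $g_0(x,y)=x-y^3$ and $g_1=-g_0$. Then $\varphi\equiv0$, $M(x)=\{\sqrt[3]{x}\}$ and Condition C\* holds. Here $\partial^C\varphi(0)=\{0\}$, whereas $V(0)=[-1,1]$.

**Remark 2** If $s=0$ and Condition C\* holds, then (1) is an equality, even without the Lipschitzian selections assumed in [1, Theorem 5]. This is the classical formula of Danskin and Clarke (cf. [4, Section 2.8]). Indeed, for $y\in M(\bar x)$ we have

$$\varphi(\bar x)-\varphi(\bar x-td)\ge g_0(\bar x,y)-g_0(\bar x-td,y).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\varphi^\circ(\bar x;d)\ge D_xg_0(\bar x,y)^Td$. Hence the convex set $\partial^C\varphi(\bar x)$ contains $V(\bar x)$.

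## 3 The convex case

The exact formula for convex data [1, Theorem 6] follows from Theorem 1, again without subdifferential calculus.

**Theorem 2** *Suppose that Condition C\* holds and that $g_0,\dots,g_s$ are convex. Then, for every $\bar x\in\mathbb R^n$,*

$$\partial^C\varphi(\bar x)=V(\bar x)=\operatorname{conv}V(\bar x).$$

**Proof.** Let $\bar y\in M(\bar x)$, and let $v\in V(\bar x,\bar y)$ have multiplier $\mu$. At $(\bar x,\bar y)$ the convex function $\ell:=\sum_k\mu_kg_k$ has value $\varphi(\bar x)$ and gradient $(v,0)$. Therefore

$$\sigma(x,y)\ge\ell(x,y)\ge\varphi(\bar x)+v^T(x-\bar x)\qquad\forall(x,y).\tag{6}$$

Taking the infimum over $y$ gives $\varphi(\bar x+td)-\varphi(\bar x)\ge t\,v^Td$ for all $t>0$ and all $d$. Hence $V(\bar x)\subseteq\partial^C\varphi(\bar x)$.

Now let $y'\in M(\bar x)$ be arbitrary. At $(\bar x,y')$ both inequalities in (6) are equalities. The first shows that $\mu_k=0$ for $k\notin K(\bar x,y')$. The second shows, by Fermat's rule, that $D\ell(\bar x,y')=(v,0)$. Thus $v\in V(\bar x,y')$. It follows that $V(\bar x)=V(\bar x,y')$, which is a convex set, and Theorem 1 gives $\partial^C\varphi(\bar x)\subseteq V(\bar x)$. ∎
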